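\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\Xb}{\overline{X}}
\newcommand{\Pb}{\overline{P}}
\newcommand{\Eb}{\overline{E}}

\begin{document}

\begin{center}
{\large\bf A blockwise $T^2$-test with optimal error exponents\\ when the dimension is large}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{quotation}
\noindent{\it Abstract:}
We test the mean of a $p$-variate normal population with unknown, unstructured covariance matrix when $p/n\to c\in(0,\infty)$. The statistic splits Hotelling's $T^2$ along blocks of sample eigenvectors, and its null distribution is exactly free of the covariance matrix. This single test is uniformly most powerful on the exponential scale: at every level up to $1/2$, its type II error is within a factor $e^{o(n)}$ of that of the best similar orthogonally invariant test, even one designed for the true alternative. It is also Bahadur optimal among all orthogonally invariant tests, similar or not. The optimal slope is an explicit Kullback--Leibler divergence between two spectral laws. For a nondegenerate population spectrum, no regularized Hotelling test attains this slope in all directions. For a spherical population, not knowing the covariance matrix costs nothing exactly when the squared Mahalanobis length of the mean is at most $\sqrt c$. The proofs rest on a dimension-free inequality for spherical integrals.
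\end{quotation}

\section{Introduction}

Suppose that $X_1,\dots,X_n$ are independent $N_p(\mu,\Sigma)$ vectors, and that nothing is known about $\Sigma$ except that it is nonsingular. The problem is to test
\begin{equation}\label{problem}
H_0:\mu=0\quad\text{versus}\quad H_1:\mu\ne0
\end{equation}
when $p$ is proportional to $n$. Write $\Xb$ for the sample mean and $S$ for the unbiased sample covariance matrix. For $p<n$ the classical statistic is
\[
T^2=n\Xb^{\top}S^{-1}\Xb .
\]

For fixed $p$, the $T^2$-test is the likelihood ratio test. The large deviation optimality of such tests was established by Hoeffding \cite{Ho}, Bahadur \cite{Ba} and Brown \cite{Br}, and for multivariate normal problems by Hsieh \cite{Hs}. This theory does not apply when there are about $n^2$ nuisance parameters, and $T^2$ is then known to lose power. Dempster \cite{De} and Bai and Saranadasa \cite{BS} replaced $S$ by a multiple of the identity. Srivastava and Du \cite{SD} kept its diagonal, Feng et al.\ \cite{Fe} kept diagonal blocks, and Chen et al.\ \cite{Ch} added a ridge. Li et al.\ \cite{Li} optimized the ridge, and Robinson and Latimer \cite{RL} found the best nonlinear shrinkage for a given Gaussian prior on $\mu$. Wang \cite{Wa} obtained maximin results for covariance matrices with dominant components. These optimality results concern local alternatives, and each restricts either the statistic or the structure of $\Sigma$.

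Tsai and Tsai \cite{TT} proposed the decomposite $T^2$-test, which uses the estimator of Ledoit and Wolf \cite{LW} in place of $S$. They motivated their comparison of tests by large deviations and Kullback--Leibler divergence, although their calculations are local. They asserted that no regularized Hotelling test is asymptotically optimal, and left open the construction of an optimal test without structural assumptions on $\Sigma$. They expected that this would require a consistent estimator of $\Sigma$.

We solve this problem in the large deviation sense, for every $c\in(0,\infty)$, without estimating $\Sigma$. Among orthogonally invariant tests, one distribution-free test has the best type II error exponent of all similar tests (Theorem~\ref{ump}) and the best Bahadur slope of all tests (Theorem~\ref{bahadur}). Both statements hold simultaneously over the alternatives. Theorem~\ref{slope} computes the slope, and Theorem~\ref{quad} proves the large deviation version of the assertion about regularized tests. We know of no earlier determination of optimal error exponents for \eqref{problem} in this regime.

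Several ingredients are borrowed. Exact tests built from the uncentered scatter matrix go back to L\"auter and coauthors; see \cite{La}. Our statistic has the form of Bartlett's \cite{Bt} criterion for equal variances. The use of a divergence on a slowly refined partition follows Hoeffding \cite{Ho} and Tusn\'ady \cite{Tu}. The reversed divergence is known as a rate function for random spectral measures; see Gamboa et al.\ \cite{GNR}. The new step is the converse, which must exclude any further information in the sample eigenvectors. The likelihood is a spherical integral of full rank. Its logarithm has order $n^2$ (Guionnet and Zeitouni \cite{GZ}), and we need to control its dependence on $\Xb$ to within $o(n)$. Lemma~\ref{key} does this.

Section 2 gives the assumptions and the facts quoted from random matrix theory. The test and its optimality are the subject of Section 3. Section 4 compares it with existing tests, and Section 5 concludes.

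\section{The orthogonally invariant tests}

Let $X$ be the $p\times n$ data matrix, with law $P_{\mu,\Sigma}$. A test $\phi$, possibly randomized, is \emph{invariant} if $\phi(VX)=\phi(X)$ for all $V\in O(p)$. It has \emph{level} $\alpha$ if $E_{0,\Sigma}\phi\le\alpha$ for all $\Sigma$, and it is \emph{similar} if equality always holds. Every unbiased test is similar.

Let $\Pb_{\mu,\Sigma}$ be the law of $VX$, where $V$ is Haar distributed on $O(p)$ and independent of $X$. An invariant test has the same power under $\Pb_{\mu,\Sigma}$ and $P_{\mu,\Sigma}$. For any other test, $\Eb_{\mu,\Sigma}\phi$ is the power averaged over the orientations $(V\mu,V\Sigma V^\top)$. We state our bounds for $\Pb$, so that they cover all tests. Without invariance or averaging, a competitor could simply guess the direction $\Sigma^{-1}\mu$.

Put $\Delta_n=\mu^\top\Sigma^{-1}\mu$. The Cauchy--Schwarz inequality for the Gaussian likelihood ratio gives, for every test and all real $a,b$,
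\begin{equation}\label{cs}
(\Eb_{a\mu,\Sigma}\phi)^2\le e^{n(a-b)^2\Delta_n}\,\Eb_{b\mu,\Sigma}\phi .
\end{equation}

A \emph{p-value} is a statistic $\ell_n\in[0,1]$ with $P_{0,\Sigma}(\ell_n\le t)\le t$ for all $t\ge0$ and all $\Sigma$. Its \emph{Bahadur slope} is the limit in probability of $-(2/n)\log\ell_n$ under the alternative.

The parameters depend on $n$. Let $\gamma_1\ge\dots\ge\gamma_p$ be the eigenvalues of $\Sigma$, with orthonormal eigenvectors $v_j$, and set
\[
H_n=\frac1p\sum_{j=1}^p\delta_{\gamma_j},\qquad
Q_n=\sum_{j=1}^p\frac{(v_j^\top\mu)^2}{\gamma_j}\,\delta_{\gamma_j}.
\]
The measure $Q_n$ has total mass $\Delta_n$. The assumptions are the following.

\medskip
A1. $p/n\to c\in(0,\infty)$.

A2. $\gamma_p$ is bounded away from zero, and the sequence $H_n$ is tight.

A3. $\Delta_n$ is bounded.

A4. $\gamma_1$ is bounded, and $H_n\to H$ and $Q_n\to Q$ weakly. We write $\Delta=\lim\Delta_n$.

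\medskip\noindent
The optimality theorems use only A1--A3, which allow $o(p)$ eigenvalues of arbitrary size. Assumption A4 is used to compute the slope.

We quote three facts, valid under A1--A4. First, the spectral distribution of $S$ converges in probability to a law $F$ (Silverstein \cite{Si}). The Stieltjes transform $m(z)=\int(x-z)^{-1}dG(x)$ of the companion law $G=(1-c)\delta_0+cF$ satisfies the Mar\v cenko--Pastur equation
\begin{equation}\label{mp}
\frac1{m(z)}=-z+c\int\frac{\gamma}{1+\gamma m(z)}\,dH(\gamma),\qquad \im z>0 .
\end{equation}
Second, $m$ extends continuously to $(0,\infty)$, where $G$ has density $\pi^{-1}\im m$, and $G\{0\}=(1-c)_+$ (Silverstein and Choi \cite{SC}). Third, for nonrandom vectors $a$ of bounded length and $\im z>0$,
\begin{equation}\label{iso}
a^\top(S-zI)^{-1}a+z^{-1}a^\top\{I+m(z)\Sigma\}^{-1}a\to0
\end{equation}
in probability (Rubio and Mestre \cite{RM}, Theorem 1).

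\section{Main results}

\subsection{The blockwise test statistic $K_n$}

Let $r=\min(n,p)$ and decompose the uncentered second moment matrix as
\[
M=\frac1nXX^\top=\frac{n-1}{n}S+\Xb\,\Xb^\top=\sum_{i=1}^r\lambda_iu_iu_i^\top,
\qquad\lambda_1>\dots>\lambda_r>0 .
\]
Set $\lambda_i=0$ for $r<i\le n$. Choose any $k=k_n$ with $k\to\infty$ and $k/n\to0$, for instance $k=\lceil\sqrt r\,\rceil$. Divide $\{1,\dots,r\}$ into consecutive blocks $I_1,\dots,I_k$ whose sizes differ by at most one, and let $I_0=\{r+1,\dots,n\}$. Put $b_j=|I_j|/n$ and
\[
B_j=\sum_{i\in I_j}\frac{(u_i^\top\Xb)^2}{\lambda_i}\quad(1\le j\le k),\qquad B_0=1-\sum_{j=1}^kB_j .
\]
If $p\ge n$, then $b_0=B_0=0$ and the index $0$ is omitted. If $p<n$, then $B_1+\dots+B_k=T^2/(n-1+T^2)$. The \emph{blockwise test} rejects $H_0$ for large values of
\begin{equation}\label{stat}
K_n=\sum_jb_j\log\frac{b_j}{B_j}.
\end{equation}
It is invariant.

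Under $H_0$ the model is a full exponential family, so $M$ is sufficient and complete. Let $E_0(\cdot\mid M)$ denote the conditional null expectation, which does not involve $\Sigma$. Since the null law of $X$ is invariant under right multiplication by $O(n)$, we can write $X=\sum_{i\le r}\sqrt{n\lambda_i}\,u_io_i^\top$, where $O=(o_1,\dots,o_n)$ is Haar distributed and independent of $M$. The vector $g=n^{-1/2}O^\top(1,\dots,1)^\top$ then has the uniform law $\sigma$ on the unit sphere of $\mathbb R^n$, and
\[
\Xb=x(g):=\sum_{i\le r}\sqrt{\lambda_i}\,g_iu_i,\qquad B_j=|g_{I_j}|^2 .
\]
Here $g_I$ is the subvector indexed by $I$. We write $K(g)$ for \eqref{stat} as a function of $g$.

Thus $(B_j)$ has the Dirichlet law with parameters $|I_j|/2$, whatever $\Sigma$ is. The p-value
\[
\ell_n^*=\sigma\{g:K(g)\ge K_n\}
\]
is exactly uniform under $H_0$ and independent of $M$.

\begin{lemma}\label{null}
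For $0<\theta<1$, $\int e^{n(1-\theta)K/2}\,d\sigma\le(2/\theta)^{k+1}$.
\end{lemma}

\begin{proof}
Write $g=\xi/|\xi|$ with $\xi\sim N_n(0,I)$, and let $Y_j=|\xi_{I_j}|^2/|I_j|$. Then $K=\log\sum b_jY_j-\sum b_j\log Y_j$. Hence $nK/2\le\sum W_j$, where the variables $W_j=|I_j|(Y_j-1-\log Y_j)/2$ are independent. Chernoff's bound for the two chi-square tails gives $P(W_j>t)\le2e^{-t}$. Therefore $Ee^{(1-\theta)W_j}\le1+2(1-\theta)/\theta\le2/\theta$.
\end{proof}

\subsection{The likelihood ratio of the invariant problem}

For a symmetric $p\times p$ matrix $A$ and $x\in\mathbb R^p$, define
\[
\Psi(A,x)=\frac1n\log\int_{O(p)}\exp\Big\{-\frac n2\tr(V\Sigma^{-1}V^\top A)+n\,x^\top V\Sigma^{-1}\mu\Big\}\,dV .
\]
The function $\Psi$ is jointly convex, and $\Psi(UAU^\top,Ux)=\Psi(A,x)$ for $U\in O(p)$. For a given $M$ put
\[
\Phi(x)=\Psi(M,x)-\Psi(M,0),\qquad f(g)=\Phi(x(g)).
\]
Both functions are convex and even and vanish at the origin, so they are nonnegative. Averaging the normal density over $V$ gives
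\begin{equation}\label{lr}
\frac{d\Pb_{\mu,\Sigma}}{d\Pb_{0,\Sigma}}=\exp\{-n\Delta_n/2+n\Phi(\Xb)\}.
\end{equation}

The next lemma shows that $\Phi(x)$ is nearly determined by the lengths of the components of $x$ in narrow spectral windows of $M$. The bound involves neither $n$ nor $p$, and it does not grow with the number of windows.

\begin{lemma}\label{key}
Let $\epsilon>0$, and let $\Pi_l$ be the spectral projection of $M$ for $[l\epsilon,(l+1)\epsilon)$, $l=0,1,\dots$. If $|\Pi_lx'|=|\Pi_lx|$ for all $l$, then for every $L\ge2$,
\[
\Phi(x')\le\Phi(x)+\frac{\Phi(2x)}{L}+\frac{2L\epsilon}{\gamma_p}.
\]
\end{lemma}

\begin{proof}
We may assume $p\ge2$. Let $M_l$ be the restriction of $M$ to the range of $\Pi_l$. On that range let $U_l=I-2h_lh_l^\top$, $|h_l|=1$, be the reflection that takes $\Pi_lx'$ to $\Pi_lx$, or let $U_l=I$ if these vectors agree. With $U=\bigoplus U_l$ and $\Xi=UMU^\top-M=\bigoplus\Xi_l$, invariance gives
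\[
\Psi(M,x')=\Psi(M+\Xi,x).
\]
For a reflection, $\Xi_l=-2(h_ly_l^\top+y_lh_l^\top)$ with $y_l=M_lh_l-(h_l^\top M_lh_l)h_l$. The vector $y_l$ is orthogonal to $h_l$. Moreover $|y_l|^2$ is the variance of a law on an interval of length $\epsilon$, so $|y_l|\le\epsilon/2$. Hence, in all cases,
\[
\tr\Xi_l=0,\qquad\|\Xi_l\|\le\epsilon,\qquad\tr(\Xi_l)_+\le\epsilon,
\]
where $A_+$ is the positive part of $A$.

Fix $t\in\mathbb R$. By subadditivity of $A\mapsto\tr A_+$, the difference
\[
\tr(M_l+L\Xi_l-tI)_+-\tr(M_l-tI)_+
\]
is at most $L\epsilon$. It vanishes if $t\le(l-L)\epsilon$, because both matrices are then nonnegative and $\tr\Xi_l=0$. It also vanishes if $t\ge(l+1+L)\epsilon$. At most $2L+2\le4L$ values of $l$ remain. Thus, with $d=4L^2\epsilon$,
\[
\tr(M+L\Xi-tI)_+\le\tr(M-tI)_++d\qquad\text{for all }t .
\]
The sum of the $j$ largest eigenvalues of $A$ equals $\min_t\{jt+\tr(A-tI)_+\}$. So each such sum increases by at most $d$ when $M$ is replaced by $M+L\Xi$, and the trace is unchanged. Let $\lambda\in\mathbb R^p$ list the eigenvalues of $M$ in decreasing order. We have shown that the spectrum of $M+L\Xi$ is majorized by
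\[
\lambda^d=\lambda+(d,0,\dots,0,-d).
\]
The function $\lambda\mapsto\Psi(\operatorname{diag}\lambda,0)$ is symmetric and convex, hence increasing in the majorization order (Marshall et al.\ \cite{MO}, Chapter 3). The diagonal entries of $V\Sigma^{-1}V^\top$ lie in $[0,1/\gamma_p]$. Consequently
\begin{equation}\label{major}
\Psi(M+L\Xi,0)\le\Psi(\operatorname{diag}\lambda^d,0)\le\Psi(M,0)+\frac{2L^2\epsilon}{\gamma_p}.
\end{equation}

Finally,
\[
(M+\Xi,x)=\frac1L(M+L\Xi,0)+\frac1L(M,2x)+\Big(1-\frac2L\Big)(M,x).
\]
Apply the joint convexity of $\Psi$, subtract $\Psi(M,0)$, and use \eqref{major} and $\Phi(x)\ge0$.
\end{proof}

For a constant $C$, let $\mathcal G_n$ be the set of $M$ such that
\[
f(g)\le C\ \text{ for all }|g|\le2,\qquad\lambda_i\le C\gamma_i\ \text{ for all }i\le r .
\]
On $\mathcal G_n$ the nonnegative convex function $f$ is $C$-Lipschitz on the unit ball.

\begin{lemma}\label{good}
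Under A1 and A3, $C$ can be chosen so that $\Pb_{\mu,\Sigma}(M\notin\mathcal G_n)\le e^{-n(1+\Delta_n)}$ for all $n$.
\end{lemma}

\begin{proof}
Under $\Pb_{0,\Sigma}$ write $X=V\Sigma^{1/2}Z$, where $Z$ has independent $N(0,1)$ entries. For nonrandom $g$, Bayes' formula gives
\[
e^{nf(g)}=E[\exp\{n\,x(g)^\top V\Sigma^{-1}\mu\}\mid M].
\]
We have $n|M^{1/2}V\Sigma^{-1}\mu|^2=|Z^\top\Sigma^{-1/2}\mu|^2=\Delta_nW$ with $W\sim\chi^2_n$. For $|g|\le2$ the exponent is therefore at most $2\sqrt{n\Delta_nW}\le4n\Delta_n+W/4$, and
\[
E\sup_{|g|\le2}e^{nf(g)}\le2^{n/2}e^{4n\Delta_n}.
\]
Also $\lambda_i\le\gamma_i\|Z\|^2/n$, and $P(\|Z\|>\sqrt n+\sqrt p+t)\le e^{-t^2/2}$. With Markov's inequality, this gives $\Pb_{0,\Sigma}(M\notin\mathcal G_n)\le e^{-n(2+3\Delta_n)}$ for a large $C$. Now use \eqref{cs}.
\end{proof}

We fix this $C$ from now on. The next lemma connects the likelihood ratio with $K$.

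\begin{lemma}\label{types}
Assume A1--A3 and fix $\theta\in(0,1)$. There are nonrandom positive $\eta_n\to0$ such that, for all large $n$, all $M\in\mathcal G_n$ and all unit vectors $g$, the set
\[
\mathcal A_g=\{g':|g'|=1,\ f(g')\ge f(g)-2C\sqrt\theta\}
\]
satisfies $\sigma(\mathcal A_g)\ge\exp\{-n(1-\theta)K(g)/2-n\eta_n\}$.
\end{lemma}

\begin{proof}
All error terms below are uniform in $M$ and $g$, and we may assume $K(g)<\infty$. Put $\epsilon=k^{-1/3}$. The sets $\mathcal W_l=\{i\le n:l\epsilon\le\lambda_i<(l+1)\epsilon\}$ will be called windows.

\emph{Step 1.} Suppose that a unit vector $g''$ has the same length as $g$ on every window. Then $|\Pi_lx(g)|$ and $|\Pi_lx(g'')|$ both lie between $\sqrt{l\epsilon}\,|g_{\mathcal W_l}|$ and $\sqrt{(l+1)\epsilon}\,|g_{\mathcal W_l}|$, so they differ by at most $\sqrt\epsilon\,|g_{\mathcal W_l}|$. Hence there is an $x'$ with $|x'-x(g'')|\le\sqrt\epsilon$ and $|\Pi_lx'|=|\Pi_lx(g)|$ for all $l$. The function $\Phi$ is Lipschitz with constant $|\Sigma^{-1}\mu|\le\sqrt{\Delta_n/\gamma_p}$. Apply Lemma~\ref{key} with $L=\epsilon^{-1/2}$, and then exchange $g$ and $g''$. This gives
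\begin{equation}\label{same}
|f(g'')-f(g)|\le\sqrt\epsilon\,\big(\sqrt{\Delta_n/\gamma_p}+C+2/\gamma_p\big)=o(1).
\end{equation}

\emph{Step 2.} Call a block \emph{split} if it is not contained in one window. The block $I_0$ is not split. Put $R=k^{1/3}$. A split block either contains an eigenvalue above $R$ or straddles a point $l\epsilon\le R$, and each such point is straddled by at most one block. So the fraction $s$ of indices in split blocks satisfies
\[
s\le s_n:=\frac1n\Big[\#\{i:\gamma_i>R/C\}+(R/\epsilon+1)\lceil r/k\rceil\Big]\to0,
\]
by the tightness in A2. Partition $\{1,\dots,n\}$ into \emph{cells}: the blocks that are not split, and the single indices of the split blocks. Every cell lies in one window. The number of cells is at most $n\zeta$, where $\zeta=s_n+(k+1)/n\to0$.

For a cell $I$, let $b_I=|I|/n$ and $q_I=(1-\theta)|g_I|^2+\theta b_I$. For an unsplit block, concavity of the logarithm gives $\log(b_I/q_I)\le(1-\theta)\log(b_I/|g_I|^2)$. For the other cells, $b_I/q_I\le1/\theta$. By the log-sum inequality, the split blocks contribute at least $s\log s$ to $K(g)$. Therefore
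\begin{equation}\label{div}
\sum_Ib_I\log\frac{b_I}{q_I}\le(1-\theta)K(g)+s\log\frac1{s\theta}=(1-\theta)K(g)+o(1).
\end{equation}

\emph{Step 3.} For $a\ge1/2$, the variable $Y=\chi^2_{2a}/(2a)$ has density $c_ay^{-1}e^{-a(y-1-\log y)}$, where $c_a=a^ae^{-a}/\Gamma(a)\ge1/5$ by Stirling's bound. For $\zeta\le1$ and $y>0$ it follows that
\[
P\{y\le Y\le(1+\zeta)y\}\ge\frac\zeta{10}\exp[-a\{(1+\zeta)y-1-\log y\}].
\]
Let $\xi\sim N_n(0,I)$, and apply this to each cell with $a=|I|/2$ and $y=q_I/b_I$. Since $\sum q_I=\sum b_I=1$, the event that $q_I\le|\xi_I|^2/n\le(1+\zeta)q_I$ for every cell has probability at least
\[
(\zeta/10)^{n\zeta}\exp\Big\{-\frac{n\zeta}2-\frac n2\sum_Ib_I\log\frac{b_I}{q_I}\Big\}.
\]
By \eqref{div}, this bound has the required form.

On this event, $g'=\xi/|\xi|$ satisfies
\[
\sum_I(|g'_I|-|g_I|)^2\le\sum_I\big||g'_I|^2-|g_I|^2\big|\le\zeta+2\theta .
\]
So $g'$ is within distance $\sqrt{\zeta+2\theta}$ of a unit vector $g''$ with the same length as $g$ on every cell, and hence on every window. The Lipschitz property of $f$ and \eqref{same} show that $g'\in\mathcal A_g$ for large $n$.
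\end{proof}

\subsection{The asymptotic optimality of $K_n$}

In the next two theorems the competing test is arbitrary. In particular, it may be designed with knowledge of $(\mu,\Sigma)$ up to a rotation.

\begin{theorem}\label{ump}
Assume A1--A3. There is a sequence $\varepsilon_n\to0$ with the following properties.

(a) For every $\alpha\in(0,1/2]$ and every similar test $\phi$ of level $\alpha$, the blockwise test of the same level satisfies
\[
P_{\mu,\Sigma}(\ell^*_n>\alpha)\le e^{n\varepsilon_n}\,\Eb_{\mu,\Sigma}(1-\phi).
\]

(b) Let $\phi$ be any test of level $1/2$, and put $a(M)=E_0(\phi\mid M)$. At every covariance matrix, the test that rejects when $\ell_n^*\le2a(M)$ has at most twice the null rejection probability of $\phi$. Its type II error under $\Pb_{\mu,\Sigma}$ is at most $e^{n\varepsilon_n}\Eb_{\mu,\Sigma}(1-\phi)$.
\end{theorem}

\begin{proof}
In (a), completeness gives $a(M)=\alpha$ almost surely. The null statement in (b) holds because $\ell^*_n$ is uniform given $M$. So it suffices to prove, uniformly over the tests of level $1/2$, that
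\begin{equation}\label{goal}
\Pb_{\mu,\Sigma}\{\ell_n^*>a(M)/n,\ a(M)\le1/2\}\le e^{o(n)}\,\Eb_{\mu,\Sigma}(1-\phi).
\end{equation}

Fix $\theta\in(0,1)$ and $M\in\mathcal G_n$ with $a=a(M)\le1/2$. Let $\mathcal D$ be the set of unit vectors $g$ with $\sigma\{K\ge K(g)\}>a/n$. We claim that, for large $n$ and all $g\in\mathcal D$,
\begin{equation}\label{claim}
E_0\{(1-\phi)e^{n\Phi(\Xb)}\mid M\}\ge\frac14\exp\Big[n\Big\{f(g)-\frac{1-\theta}2K(g)-6C\sqrt\theta-\eta_n\Big\}\Big].
\end{equation}

Suppose first that $K(g)\ge\theta$. Lemma~\ref{null}, with $\theta/2$ in place of $\theta$, gives
\[
a\le n(4/\theta)^{k+1}e^{-n(1-\theta/2)K(g)/2}.
\]
By Lemma~\ref{types}, $a/\sigma(\mathcal A_g)\le e^{-n\theta^2/4+o(n)}\le1/2$ for large $n$. The conditional null integral of $1-\phi$ over $\mathcal A_g$ is then at least $\sigma(\mathcal A_g)-a\ge\sigma(\mathcal A_g)/2$, which gives \eqref{claim}.

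Suppose next that $K(g)<\theta$. Then $\sigma(\mathcal A_g)\ge e^{-n\theta}$ for large $n$. L\'evy's inequality (Ledoux \cite{Le}, Chapter 2) says that a $C$-Lipschitz function on the sphere differs from its median by more than $Ct$ with probability at most $2e^{-(n-2)t^2/2}$. Take $t=2\sqrt\theta$. For large $n$, the set where $f$ is within $2C\sqrt\theta$ of its median meets $\mathcal A_g$ and has measure at least $3/4$. On this set $f\ge f(g)-6C\sqrt\theta$, and the integral of $1-\phi$ over it is at least $1/4$. This again gives \eqref{claim}.

Solve \eqref{claim} for $e^{nf(g)}$ and integrate over $\mathcal D$. By Lemma~\ref{null},
\[
\int_{\mathcal D}e^{nf}\,d\sigma\le4(2/\theta)^{k+1}e^{n(6C\sqrt\theta+\eta_n)}E_0\{(1-\phi)e^{n\Phi(\Xb)}\mid M\}.
\]
Multiply by $e^{-n\Delta_n/2}$ and integrate over $M$ under $\Pb_{0,\Sigma}$. By \eqref{lr}, the part of the left side of \eqref{goal} with $M\in\mathcal G_n$ is at most $e^{6Cn\sqrt\theta+o(n)}\Eb_{\mu,\Sigma}(1-\phi)$.

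By \eqref{cs}, $\Eb_{\mu,\Sigma}(1-\phi)\ge e^{-n\Delta_n}/4$. Lemma~\ref{good} then shows that the remaining part is at most $4\Eb_{\mu,\Sigma}(1-\phi)$. None of these bounds depends on $\phi$, and $\theta$ is arbitrary. This proves \eqref{goal}.
\end{proof}

The level in part (a) may be fixed or may tend to zero at any rate. The theorem therefore covers the whole tradeoff between the two error exponents. For the Bahadur slope, similarity is not needed.

\begin{theorem}\label{bahadur}
Assume A1--A3. For every sequence of p-values $\ell_n$ and every $\delta>0$,
\begin{equation}\label{bah}
\Pb_{\mu,\Sigma}\Big(-\frac2n\log\ell_n\ge K_n+\delta\Big)\to0 .
\end{equation}
The blockwise test attains this bound: $-(2/n)\log\ell_n^*-K_n\to0$ in $P_{\mu,\Sigma}$-probability.
\end{theorem}

\begin{proof}
We use the null distribution with covariance matrix $\Sigma'=\Sigma+\mu\mu^\top$. Under it $X=\Sigma^{1/2}Z+\mu\xi^\top$, with $\xi\sim N_n(0,I)$ independent of $Z$. Given $\xi$, the matrix $M$ has the same law as under $P_{b\mu,\Sigma}$ with $b=|\xi|/\sqrt n$. Also
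\[
E\,n(b-1)^2\le E(|\xi|^2-n)^2/n=2 .
\]
By \eqref{cs} and Jensen's inequality, every measurable set $\mathcal B$ satisfies
\begin{equation}\label{contig}
\Pb_{0,\Sigma'}(M\in\mathcal B)\ge e^{-2\Delta_n}\,\Pb_{\mu,\Sigma}(M\in\mathcal B)^2 .
\end{equation}

Fix $\theta\in(0,1)$ and put $e(M)=E_0(\ell_n^{\theta-1}\mid M)$. Since $\ell_n$ is a p-value, $\Eb_{0,\Sigma'}\,e(M)\le1/\theta$. Markov's inequality, \eqref{contig} and Lemma~\ref{good} show that $e(M)\le n$ and $M\in\mathcal G_n$ with $\Pb_{\mu,\Sigma}$-probability tending to one.

Fix such an $M$. By \eqref{lr} and Lemma~\ref{types}, the conditional likelihood ratio given $M$ is
\[
\frac{e^{nf(g)}}{\int e^{nf}d\sigma}\le\exp\Big[n\Big\{\frac{1-\theta}2K(g)+2C\sqrt\theta+\eta_n\Big\}\Big].
\]
On the event in \eqref{bah}, $e^{nK_n/2}\le\ell_n^{-1}e^{-n\delta/2}$. The conditional probability of that event is thus at most
\[
n\exp[n\{-(1-\theta)\delta/2+2C\sqrt\theta+\eta_n\}],
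\]
which tends to zero when $\theta$ is small. This proves \eqref{bah}.

Lemma~\ref{null} gives $-(2/n)\log\ell^*_n\ge(1-\theta)K_n-o(1)$ for every $\theta$. Together with \eqref{cs}, it also gives $P_{\mu,\Sigma}(K_n>t)^2\le4^{k+1}e^{n\Delta_n-nt/4}$, so $K_n$ is bounded in probability. Hence $-(2/n)\log\ell_n^*\ge K_n-o_P(1)$. The reverse inequality is \eqref{bah}.
\end{proof}

\begin{remark}
These theorems say nothing about power against local alternatives, but no local power need be given up. For any p-value $\ell_n$, the quantity $\min\{\ell_n/(1-1/n),\,n\ell_n^*,\,1\}$ is again a p-value. It exceeds $\ell_n$ by at most a factor $1+o(1)$ and attains the bound in Theorem~\ref{bahadur}. By \eqref{goal}, the resulting test also satisfies the bound in Theorem~\ref{ump}(a) under $\Pb_{\mu,\Sigma}$.
\end{remark}

\subsection{The exact slope of $K_n$}

Define
\[
\omega(\gamma,z)=\frac{\gamma m(z)}{1+\gamma m(z)},\qquad
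\rho(z)=\frac{1+\int|\omega(\gamma,z)|^2\,dQ(\gamma)}{\big|1+\int\omega(\gamma,z)\,dQ(\gamma)\big|^2}.
\]
We use these formulas for $\im z>0$ and for real $z>0$ with $\im m(z)>0$. At the origin we set $\omega(\gamma,0)=1$, so that $\rho(0)=1/(1+\Delta)$. By the Cauchy--Schwarz inequality, $\rho\ge1/(1+\Delta)$ throughout.

\begin{theorem}\label{slope}
Under A1--A4, there is a probability measure $\nu$ with Stieltjes transform
\begin{equation}\label{nu}
m_\nu(z)=\frac{m(z)}{1+\int\omega(\gamma,z)\,dQ(\gamma)},
\end{equation}
and $K_n$ converges in $P_{\mu,\Sigma}$-probability to the Kullback--Leibler divergence
\begin{equation}\label{J}
J=D(G\,\|\,\nu)=\int\log\frac{\big|1+\int\omega(\gamma,x)\,dQ(\gamma)\big|^2}{1+\int|\omega(\gamma,x)|^2\,dQ(\gamma)}\,dG(x).
\end{equation}
Thus $J$ is the Bahadur slope of the blockwise test, and no invariant test has a larger one.
\end{theorem}

\begin{proof}
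All limits are in probability. Let $G_n=n^{-1}\sum_{i\le n}\delta_{\lambda_i}$, and let $\nu_n$ put mass $(u_i^\top\Xb)^2/\lambda_i$ at $\lambda_i$ for $i\le r$ and mass $B_0$ at zero. With probability tending to one, both measures lie in a fixed compact interval. Since $M$ is a rank one perturbation of $S_0=(n-1)S/n$, we have $G_n\to G$. The Sherman--Morrison formula gives
\[
m_{\nu_n}(z)=-\frac{1-\Xb^\top(M-zI)^{-1}\Xb}{z}=-\frac1{z\{1+\Xb^\top(S_0-zI)^{-1}\Xb\}}.
\]
The vector $\Xb\sim N_p(\mu,\Sigma/n)$ is independent of $S$, so \eqref{iso} applies to it conditionally. Its quadratic forms in nonrandom matrices of bounded norm have variance $O(1/n)$. Hence
\[
\frac1{m_{\nu_n}(z)}\to-z+\int\frac{\gamma\,d(cH+Q)(\gamma)}{1+\gamma m(z)}=\frac1{m(z)}+\int\frac{\gamma\,dQ(\gamma)}{1+\gamma m(z)},
\]
by \eqref{mp}. This proves that $\nu_n\to\nu$, with $\nu$ as in \eqref{nu}. Taking imaginary parts gives
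\begin{equation}\label{ratio}
\im m_\nu(z)=\rho(z)\,\im m(z).
\end{equation}
If $c<1$, then $|m(iy)|\to\infty$ as $y\downarrow0$, and \eqref{nu} gives $\nu\{0\}=(1-c)/(1+\Delta)$. By Stieltjes inversion, $\rho$ is therefore the density of the part of $\nu$ that is absolutely continuous with respect to $G$. Since $\rho>0$, we obtain $D(G\|\nu)=-\int\log\rho\,dG$, which is \eqref{J}.

\emph{Lower bound.} Let $h$ be positive and continuously differentiable on the compact interval above, and put $h_j=\min_{i\in I_j}h(\lambda_i)$. By Jensen's inequality,
\[
K_n\ge\sum_jb_j\log h_j-\log\sum_jB_jh_j\ge\int\log h\,dG_n-O(1/k)-\log\int h\,d\nu_n .
\]
Here we used that the oscillations of $\log h$ over the blocks add up to at most its total variation. Let $n\to\infty$ and take the supremum over $h$. The variational formula $D(G\|\nu)=\sup_h\{\int\log h\,dG-\log\int h\,d\nu\}$ gives $K_n\ge J-o_P(1)$.

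\emph{Upper bound.} First form the statistic with a fixed number $k'$ of blocks. Divide $(0,\infty)$ into intervals $\mathcal I_1,\dots,\mathcal I_{k'}$ of equal $G$-mass, ordered from right to left. Take an open subinterval of $\mathcal I_j$ that leaves positive $G$-mass in $\mathcal I_j$ on each side. With probability tending to one, all eigenvalues in it have their index in $I_j$. Since $\nu_n\to\nu$, enlarging the subinterval gives
\[
B_j\ge\int_{\mathcal I_j}\rho\,dG-o_P(1).
\]
Jensen's inequality then yields $b_j\log(b_j/B_j)\le-\int_{\mathcal I_j}\log\rho\,dG+o_P(1)$.

For $p<n$, the classical distribution of $T^2$ shows that $B_0$ has the law of $W/(W+W')$, with independent $W\sim\chi^2_{n-p}$ and $W'\sim\chi_p^2(n\Delta_n)$. So for every $c$ the term with index $0$ tends to $(1-c)_+\log(1+\Delta)$. The statistic with $k'$ blocks is therefore at most $J+o_P(1)$.

By a diagonal argument, the same bound holds for a statistic $K_n'$ whose number of blocks tends to infinity slowly enough. Apply \eqref{bah} with $K_n'$ in place of $K_n$, and with the p-value $\ell_n^*$ of the original test. This gives
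\[
K_n=-\frac2n\log\ell_n^*+o_P(1)\le K_n'+o_P(1)\le J+o_P(1).\qedhere
\]
\end{proof}

\begin{corollary}\label{threshold}
Assume A1--A4 and let $\alpha_n=e^{-ns/2}$ with $s>0$. If $s<J$, the blockwise test of level $\alpha_n$ has power tending to one. If $s>J$, all tests $\phi_n$ of level $\alpha_n$ satisfy $\Eb_{\mu,\Sigma}\phi_n\to0$.
\end{corollary}

\begin{proof}
Combine Theorems~\ref{bahadur} and~\ref{slope}. For the second statement, take $\ell_n=\alpha_n$ when $\phi_n$ rejects and $\ell_n=1$ otherwise.
\end{proof}

\section{The comparison of tests}

\subsection{The asymptotic relative efficiency}

We assume A1--A4 with $\Delta>0$, and measure relative efficiency by the ratio of Bahadur slopes. There are three natural competitors.

\medskip
{\bf Case 1.} Hotelling's test, for $c<1$. Under $H_0$, $1-B_0$ has the beta law with parameters $p/2$ and $(n-p)/2$. Under the alternative it tends to $\beta=(c+\Delta)/(1+\Delta)>c$. Stirling's formula gives the slope
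\[
J_T=c\log\frac c\beta+(1-c)\log\frac{1-c}{1-\beta}=\log(1+\Delta)-c\log(1+\Delta/c).
\]

\begin{corollary}
Let $\nu_+$ be $\nu$ conditioned on $(0,\infty)$. Then $J=J_T+c\,D(F\|\nu_+)$. For given $c$, $H$ and $\Delta$, Hotelling's test is Bahadur optimal for at most one measure $Q$.
\end{corollary}

\begin{proof}
The identity is the chain rule for divergence. Thus $J=J_T$ forces $\nu=(1-\beta)\delta_0+\beta F$. By \eqref{nu}, $\nu$ determines $\int\gamma(\gamma-w)^{-1}dQ(\gamma)$ on the open set of points $w=-1/m(z)$, and hence determines $Q$.
\end{proof}

{\bf Case 2.} Regularized Hotelling tests. By this we mean the invariant tests that reject when
\begin{equation}\label{reg}
\Xb^\top A(S)\,\Xb>t(S).
\end{equation}
The symmetric matrix $A(S)$ and the critical value $t(S)$ may depend on $n$ and on the level in any way. The class contains the tests of \cite{BS,Ch,De} and the decomposite test of \cite{TT}, with any calibration based on $S$.

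\begin{theorem}\label{quad}
Let $\Sigma$ satisfy the conditions on it in A1, A2 and A4, and suppose that $H$ is not a point mass. There are sequences of means $\mu_1,\mu_2$, satisfying A3 and A4, and a number $s>0$ with the following property. At level $e^{-ns/2}$, the blockwise test has power tending to one against both means, while all tests $\phi_n$ of the form \eqref{reg} satisfy
\[
\limsup_{n\to\infty}\ \min_{i=1,2}E_{\mu_i,\Sigma}\phi_n\le\frac34 .
\]
\end{theorem}

\begin{proof}
We first expand $J=J(Q)$ for small signals. With $w=-1/m(z)$ we have $\omega(\gamma,z)=\gamma/(\gamma-w)$. The imaginary part of \eqref{mp} shows that $c\int t^2|t-w|^{-2}dH(t)\le1$. For $H$-almost every $\gamma$, differentiation of measures gives $\liminf_{\epsilon\downarrow0}H[\gamma-\epsilon,\gamma+\epsilon]/\epsilon>0$, and so $\int(t-\gamma)^{-2}dH(t)=\infty$. By Fatou's lemma, $w$ stays away from such a $\gamma$. Then $\omega(\gamma,\cdot)$ is bounded on the upper half-plane. Call these points regular, and put
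\[
\kappa_\gamma(x)=|\omega(\gamma,x)|^2-2\operatorname{Re}\omega(\gamma,x).
\]

Let $Q_0$ be supported on finitely many regular points, and take $Q=\tau Q_0$. Then $\rho=1+\tau\int\kappa_\gamma\,dQ_0(\gamma)+O(\tau^2)$ uniformly. For small $\tau$, \eqref{ratio} gives $\nu\le2G$, so $d\nu=\rho\,dG$. Therefore
\begin{equation}\label{small}
J(\tau Q_0)=\int(\rho-1-\log\rho)\,dG=\frac{\tau^2}2\Big\|\int\kappa_\gamma\,dQ_0(\gamma)\Big\|^2+O(\tau^3),
\end{equation}
with the norm of $L^2(G)$. Differentiating \eqref{nu} at $\tau=0$ shows that $\kappa_\gamma\,dG$ has Stieltjes transform $-m(z)\omega(\gamma,z)$. So the functions $\kappa_\gamma$ for two distinct regular points are linearly independent.

Choose distinct regular points $t_1,t_2$, and let $Q^{(i)}=\tau\delta_{t_i}/\|\kappa_{t_i}\|$. By \eqref{small} and strict convexity of the unit ball of $L^2(G)$, we can choose $\tau$ and $s$ such that
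\[
J\big(\tfrac12Q^{(1)}+\tfrac12Q^{(2)}\big)<s<\min_{i=1,2}J(Q^{(i)}).
\]
Let $\mu_i$ be an eigenvector of $\Sigma$ whose eigenvalue tends to $t_i$, scaled so that its measure $Q_n$ tends to $Q^{(i)}$. Corollary~\ref{threshold} gives the statement about the blockwise test. It also shows that the power of $\phi_n$ tends to zero at each of the four means $(\pm\mu_1\pm\mu_2)/\sqrt2$.

Now couple all the alternatives by using the same $S$ and setting $\Xb=\mu+\xi$ with the same $\xi\sim N_p(0,\Sigma/n)$. For $q(x)=x^\top A(S)x$, the parallelogram law gives
\[
\sum_{\pm,\pm}q\Big(\xi+\frac{\pm\mu_1\pm\mu_2}{\sqrt2}\Big)=\sum_\pm q(\xi\pm\mu_1)+\sum_\pm q(\xi\pm\mu_2).
\]
If the test rejects at all four means on the right, it rejects at one of those on the left. The latter event has probability $o(1)$. The powers at $\mu_i$ and $-\mu_i$ are equal, so $2\sum_{i=1}^2E_{\mu_i,\Sigma}(1-\phi_n)\ge1-o(1)$.
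\end{proof}

Thus no choice of shrinkage makes a single quadratic form optimal in all directions.

\medskip
{\bf Case 3.} The chi-square test based on $n\Xb^\top\Sigma^{-1}\Xb$, which is the benchmark in \cite{TT}. It knows $\Sigma$ and is calibrated for that $\Sigma$ only. Its statistic divided by $n$ tends to $c+\Delta$, so its slope is
\[
J_\chi=\Delta-c\log(1+\Delta/c).
\]
For fixed $p$, not knowing $\Sigma$ always has a price, since the slope falls from $\Delta$ to $\log(1+\Delta)$. In large dimension there is a phase transition.

\begin{corollary}\label{sphere}
If $\Sigma$ is a multiple of the identity, then
\[
J=\begin{cases}
\Delta-c\log(1+\Delta/c),&\Delta\le\sqrt c,\\[2pt]
\log(1+\Delta)+c/\Delta-c\log(1+1/\Delta)-\log(1+c/\Delta),&\Delta>\sqrt c .
\end{cases}
\]
In particular, $J=J_\chi$ for $\Delta\le\sqrt c$, and $J<J_\chi$ for $\Delta>\sqrt c$.
\end{corollary}

\begin{proof}
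By scale invariance we take $\Sigma=I$. Parametrize the continuous part of $G$ by $x=1+c+2\sqrt c\cos t$, $0<t<\pi$. Equation \eqref{mp} gives $-1/m(x)=1+\sqrt c\,e^{it}$, whence
\[
\omega(1,x)=-c^{-1/2}e^{-it},\qquad dG=\frac{2c\sin^2t}{\pi(1+c+2\sqrt c\cos t)}\,dt .
\]
Put $c_1=\min(c,1)$ and $\Lambda(a)=\int_{x>0}\log|1-ae^{it}|^2\,dG$. Then \eqref{J} reads
\[
J=(1-c)_+\log(1+\Delta)-c_1\log(1+\Delta/c)+\Lambda(\Delta/\sqrt c).
\]
Let $b=\min(c^{1/2},c^{-1/2})$. Expanding the density in a Fourier series shows that $\int_{x>0}\cos jt\,dG$ equals $-c_1b/2$ for $j=1$ and $-|1-c|(-b)^j/2$ for $j\ge2$. The series $\log|1-ae^{it}|^2=-2\sum_{j\ge1}a^j\cos(jt)/j$ now gives
\[
\Lambda(a)=a\sqrt c-|1-c|\log(1+ab),\qquad0\le a\le1 .
\]
For $a>1$ we have $\Lambda(a)=2c_1\log a+\Lambda(1/a)$. Substitution yields the two formulas. They agree at $\Delta=\sqrt c$, and beyond that point
\[
\frac{d}{d\Delta}(J_\chi-J)=\frac{(\Delta^2-c)^2}{\Delta^2(1+\Delta)(c+\Delta)}>0.\qedhere
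\]
\end{proof}

The value $\sqrt c$ is the threshold above which the null covariance matrix $I+\mu\mu^\top$ produces an outlying sample eigenvalue (Baik and Silverstein \cite{BaS}).

\begin{remark}
If $H$ is not a point mass, the blockwise test beats the chi-square benchmark in some directions. Expanding the Stieltjes transforms at infinity shows that $G$ has variance $c\int t^2dH$, and that $\int\kappa_\gamma\,dG=0$ and $\int x\kappa_\gamma\,dG=\gamma$ for regular $\gamma$. Hence $\|\kappa_\gamma\|^2\ge\gamma^2/(c\int t^2dH)$. Choose a regular $\gamma$ with $\gamma^2>\int t^2dH$, and let $Q=\Delta\delta_\gamma$. Since $J_\chi=\Delta^2/(2c)+O(\Delta^3)$, \eqref{small} gives $J>J_\chi$ for small $\Delta$.
\end{remark}

\subsection{Numerical comparisons}

Table 1 evaluates these formulas for a spherical population with $c=1/3$, the ratio used in \cite{TT}. The transition occurs at $\Delta\approx0.577$. Over the range shown, the logarithm of the blockwise p-value is asymptotically about twice that of Hotelling's.

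\begin{table}[ht]
\centering
\caption{Bahadur slopes for $\Sigma=I$ and $c=1/3$.}
\medskip
\begin{tabular}{ccccc}
\toprule
$\Delta$ & Hotelling, $J_T$ & Blockwise, $J$ & Known $\Sigma$, $J_\chi$ & $J/J_T$\\
\midrule
0.25 & 0.037 & 0.063 & 0.063 & 1.73\\
0.5 & 0.100 & 0.195 & 0.195 & 1.95\\
1 & 0.231 & 0.508 & 0.538 & 2.20\\
2 & 0.450 & 0.976 & 1.351 & 2.17\\
4 & 0.754 & 1.538 & 3.145 & 2.04\\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusion and Future Study}

On the exponential scale, the invariant testing problem \eqref{problem} has an optimal solution that needs no estimate of $\Sigma$. The evidence against $H_0$ lies in how $\Xb$ is spread over the spectrum of $M$. Hotelling's test keeps only the total, whereas the divergence $K_n$ keeps everything that affects the error exponents.

Some questions remain. Theorem~\ref{ump} identifies a test with the optimal type II exponent, but does not give a formula for that exponent. Against tests that are not similar, it uses a critical value that depends on $M$, and we do not know whether a constant one always suffices. Finally, our proofs use normality and a single mean vector. Extensions to other distributions and to general linear hypotheses are left for future work.

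\end{document}
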